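\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{THM}{Theorem}[section]
\newtheorem{LMA}[THM]{Lemma}

\begin{document}

\title{Memory requirements of 2-bounded delay buffer management with lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In bounded delay buffer management, packets with values and deadlines arrive online. One packet can be transmitted per time step, and the goal is to maximize the transmitted value. An instance is 2-bounded if each packet is available for at most two steps. For such instances and one step of lookahead, B\"ohm et al.\ gave an algorithm with competitive ratio $(\sqrt{13}-1)/2\approx1.3028$ and a deterministic lower bound of $(1+\sqrt{17})/4\approx1.2808$. Kobayashi matched the lower bound with an algorithm that stores information about earlier steps.

We study how much of this memory a deterministic algorithm needs. An algorithm is {\em memoryless} if it sees only the values and remaining lifetimes of the buffered packets, together with its lookahead. For one step of lookahead, we show that no memoryless algorithm achieves $(1+\sqrt{17})/4$ and that one bit of memory suffices. For every lookahead $\ell\ge1$, we show that
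\[
1+\frac{2}{2\ell+1+\sqrt{2\ell^2+6\ell+5}}
\]
is the exact optimal ratio of memoryless algorithms that ignore all expiring packets but the most valuable one. In particular, the algorithm of B\"ohm et al.\ is optimal in this class. Over all memoryless algorithms, the optimal ratio is $1+(2-\sqrt2)/\ell+O(1/\ell^2)$.
\end{abstract}

\section{Introduction}

A switch that supports Quality of Service must decide which packets to forward when it cannot forward all of them in time. Kesselman et al.~\cite{KL04} modeled this task as the {\em bounded delay buffer management} problem. Each packet $p$ has a release time $r(p)$, a deadline $d(p)$ and a value $v(p)$. At most one packet is transmitted at each integer time, and $p$ yields the profit $v(p)$ if it is transmitted in $[r(p),d(p)]$. An online algorithm has competitive ratio at most $c$ if the optimal offline profit never exceeds $c$ times its own. An instance is {\em 2-bounded} if $d(p)\le r(p)+1$ for all $p$.

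An algorithm with {\em lookahead} $\ell$ knows at time $t$ all packets released up to time $t+\ell$. We ask whether an algorithm has to remember the past in order to make full use of this knowledge. Without lookahead, memory does not help on 2-bounded instances: the optimal ratio $(1+\sqrt5)/2$ is achieved by a threshold rule on the current buffer~\cite{KL04,CC06}. We show that lookahead changes this.

\medskip\noindent
\textbf{Previous Results and Our Results.}~~~
All results in this part concern deterministic algorithms on 2-bounded instances. For $\ell=1$, B\"ohm et al.~\cite{BC19} proved that their algorithm {\sc CompareWithBias} has ratio at most $(\sqrt{13}-1)/2$. Writing $m=\ell+1$, they also proved the lower bound
\[
L_\ell=\frac{1+\sqrt{4m^2+1}}{2m}=1+\frac1{2\ell}+O(1/\ell^2)
\]
for all algorithms. Kobayashi~\cite{Kob18} achieved $L_1=(1+\sqrt{17})/4=1.28077\ldots$ with the algorithm {\sc CompareWithPartialOPT}. To our knowledge, no smaller upper bound has been published for $\ell\ge2$.

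The two algorithms use different information. {\sc CompareWithPartialOPT} carries an internal state and consults optimal schedules that start up to two steps in the past. {\sc CompareWithBias} is {\em memoryless}: it uses only the values and remaining lifetimes of the buffered packets, and the lookahead. It is also what we call {\em plain}: among the packets that expire in the current step, it looks only at the most valuable one. This restriction is natural, since at most one of these packets can be transmitted. Our results are as follows.

\begin{enumerate}
\item For $\ell=1$, exactly one bit of memory is needed for the optimal ratio. Every memoryless algorithm, plain or not, has ratio greater than $1.281>L_1$ (Theorem~\ref{thm:one}). A short algorithm with one bit achieves $L_1$ (Theorem~\ref{thm:ob}).

\item For every $\ell\ge1$, the optimal ratio of plain memoryless algorithms is exactly
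\[
U_\ell=1+\frac{2}{2m-1+\sqrt{2m^2+2m+1}}
\]
(Theorems~\ref{thm:plain} and~\ref{thm:ml}). Since $U_1=(\sqrt{13}-1)/2$, {\sc CompareWithBias} is optimal in this class.

\item For every $\ell\ge1$, an algorithm that remembers only its last $h$ steps has ratio at least $1+2/(2m+h+\sqrt{h^2+2m(m+1)})$ (Theorem~\ref{thm:hist}). This exceeds $L_\ell$ whenever $h\le\ell/2-1$. The case $h=0$ and the upper bound $U_\ell$ show that the optimal memoryless ratio is $1+(2-\sqrt2)/\ell+O(1/\ell^2)$.
\end{enumerate}

\begin{center}
\begin{tabular}{l|ccc}
 & $\ell=1$ & $\ell=2$ & $\ell=3$\\ \hline
lower bound, all algorithms \cite{BC19} & 1.2808 & 1.1805 & 1.1328\\
lower bound, memoryless & 1.2810 & 1.1835 & 1.1396\\
exact ratio, plain memoryless & 1.3028 & $6/5$ & 1.1492
\end{tabular}
\end{center}

The optimal ratio over all memoryless algorithms lies between the last two rows, and we do not determine it exactly. Nor do we address whether algorithms with memory attain $L_\ell$ for $\ell\ge2$.

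Our inputs grow in phases, as do those of Hajek~\cite{Haj01} and B\"ohm et al.~\cite{BC19}. The new ingredient is a long ramp of increasing values, each step of which looks to a memoryless algorithm like the beginning of an input. Our memoryless algorithm extends the threshold of {\sc CompareWithBias} to longer lookahead. The one-bit algorithm uses Kobayashi's idea of changing the test in the step after a risky postponement.

\medskip\noindent
\textbf{Related Results.}~~~
Without lookahead, the lower bound $(1+\sqrt5)/2$ of Hajek~\cite{Haj01} was matched on general instances by Vesel\'y et al.~\cite{VC19}, whose algorithm uses memory. Englert and Westermann~\cite{EW12} gave a memoryless algorithm with ratio $1.893$. When every packet is available for exactly two steps and there is no lookahead, memory is known to help. The optimal ratio there is about $1.377$~\cite{CJ07}, while memoryless scale-invariant algorithms cannot beat $\sqrt2$~\cite{CC06}. Our lower bounds do not assume scale invariance. Pacut et al.~\cite{PP21} studied online algorithms that see only a bounded part of the past in a general setting. See~\cite{Gol10} for a survey of buffer management.

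\section{Model Description}

An input is a finite set of packets with positive values and integer times $0\le r(p)\le d(p)\le r(p)+1$. At time $t$, the packets released at $t$ enter the buffer, the algorithm transmits at most one buffered packet, and the remaining packets with deadline $t$ are discarded. A buffered packet with deadline $t$ is {\em expiring} at $t$. As in~\cite{Kob18}, a {\em $2_t$-packet} has release time $t$ and deadline $t+1$. The competitive ratio of an algorithm is at most $R$ if, on every input, the profit of an optimal offline algorithm $OPT$ is at most $R$ times the profit of the algorithm.

All online algorithms are deterministic and have lookahead $\ell\ge1$. We put
\[
m=\ell+1\qquad\text{and}\qquad M=m(m+1)/2.
\]
The {\em view} of an algorithm at time $t$ consists of two multisets. The first contains the pair $(v(p),d(p)-t)$ for each packet $p$ in its buffer after the arrivals at $t$. The second contains the triple $(v(p),r(p)-t,d(p)-t)$ for each $p$ with $t<r(p)\le t+\ell$. Thus the view shows neither the current time nor the release times of expiring packets.

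An algorithm has {\em history $h$} if its decision is a function of its current view and of its views and decisions in the preceding $h$ steps (in all preceding steps, if there are fewer). It is {\em memoryless} if it has history $0$. A memoryless algorithm is {\em plain} if its decision does not change when all expiring packets, except one of largest value, are deleted from the view. An algorithm has {\em one bit of memory} if its decision and the next value of its bit are functions of its view and the current bit.

\section{Lower Bounds}

\subsection{Notation and Definitions for Inputs}

In this section, $ON$ is an algorithm with ratio at most $R=1+\delta$, where $\delta>0$.

A {\em chain} is a sequence $X=(x_0,\ldots,x_n)$ of nonnegative reals with $x_0>0$. To {\em place $X$ at time $t$} is to release a packet of value $x_0$ with release time and deadline $t$, and a $2_{t+i-1}$-packet of value $x_i$ for each $i\ge1$. Packets of value zero are omitted. We refer to these packets as $x_0,\ldots,x_n$. They can all be transmitted at their deadlines $t,\ldots,t+n$. Alternatively, $x_1,\ldots,x_n$ can be transmitted at their release times, which leaves time $t+n$ unused.

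A {\em window} is a chain with $n=m$. The {\em single view} of a window $X$ is the view at time $0$ on the input consisting of $X$ placed at time $0$. The {\em double view} of $X$ contains, in addition, a second expiring packet of value $x_0$.

Let $\sigma$ be a set of packets released before time $t$, and run $ON$ on $\sigma$ together with a window $X$ placed at $t$. Let $P$ be the profit of $ON$ before $t$. We call $(\sigma,t)$ a {\em lead-in for $X$ with debt $D$} if
\begin{itemize}
\item the view of $ON$ at $t$ is the single or the double view of $X$, and
\item some schedule of packets of $\sigma$ at times before $t$ has value at least $RP+Dx_0$.
\end{itemize}
We say that the lead-in {\em ends in} the view at $t$. A lead-in with debt $D$ also has every smaller debt. The empty lead-in $(\varnothing,0)$ has debt $0$ and ends in the single view.

A number $D$ is {\em attainable} if every window has a lead-in with debt $D$. Let $D^*\ge0$ be the supremum of the attainable numbers.

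For a real $K>m$, define
\begin{equation}\label{eq:rho}
\rho_0=\cdots=\rho_\ell=1,\qquad \rho_j=\frac{\rho_{j-1}+\cdots+\rho_{j-m}}{K}\quad(j\ge m).
\end{equation}
For $n\ge m$, we call the chain $(\rho_n,\rho_{n-1},\ldots,\rho_0)$ a {\em $K$-ramp}.

\subsection{Overview of the Analysis}

At the beginning of an input, $ON$ must transmit the expiring packet of a window if $x_0>\delta(x_1+\cdots+x_m)$. A memoryless algorithm therefore does so all along a suitable ramp. A new window placed at the end of the ramp then costs it one of the most valuable packets, and this creates a debt. An algorithm in debt must transmit expiring packets of smaller relative value. If the algorithm is plain, this allows steeper ramps and hence larger debts.

\begin{THM}\label{thm:plain}
For every $\ell\ge1$, every plain memoryless algorithm has competitive ratio at least $U_\ell$.
\end{THM}

An algorithm that is not plain can keep the last packet of the ramp in its buffer, so that a double view reminds it of the debt. For $\ell=1$, we make this reminder costly and defeat the algorithm whether or not it keeps the packet.

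\begin{THM}\label{thm:one}
For $\ell=1$, every memoryless algorithm has competitive ratio greater than $1.281$, and hence greater than $(1+\sqrt{17})/4$.
\end{THM}

A single ramp already gives the right asymptotics, even against algorithms with a short history.

\begin{THM}\label{thm:hist}
For all $\ell\ge1$ and $h\ge0$, every algorithm with history $h$ has competitive ratio at least
\[
1+\frac{2}{2m+h+\sqrt{h^2+2m(m+1)}}.
\]
If $h\le\ell/2-1$, this bound is greater than $L_\ell$.
\end{THM}

\subsection{Analysis}

\begin{LMA}\label{lma:rho}
The sequence $(\rho_j)$ is nonincreasing, and $\sum_{j\ge0}\rho_j\le m+M/(K-m)$. In particular, $\rho_j\to0$.
\end{LMA}
\begin{proof}
We have $\rho_m=m/K<1$, and $\rho_{j+1}-\rho_j=(\rho_j-\rho_{j-m})/K\le0$ for $j\ge m$ by induction. Now sum the recurrence over $j=m,\ldots,n$. On the right, $\rho_i$ occurs at most $i+1$ times if $i\le\ell$, and at most $m$ times otherwise. Hence $K\sum_{j=m}^n\rho_j\le M+m\sum_{j=m}^n\rho_j$.
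\end{proof}

\begin{LMA}\label{lma:force}
Let $ON$ be memoryless, and suppose that a window $X$ has a lead-in with debt $D$.
\begin{enumerate}
\item[(a)] If $x_1=\cdots=x_m=0$, then $D\le\delta$. In particular, $D^*\le\delta$.
\item[(b)] If $(1+D)x_0>\delta(x_1+\cdots+x_m)$, then $ON$ transmits an expiring packet whenever it has the view in which the lead-in ends.
\end{enumerate}
\end{LMA}
\begin{proof}
Let $B=x_1+\cdots+x_m$. On the input consisting of the lead-in and $X$, $OPT$ gains at least $RP+(1+D)x_0+B$. In (a), $ON$ gains at most $P+x_0$, so $1+D\le R$. In (b), if $ON$ transmits no expiring packet at $t$, then it gains at most $P+B$. This implies $(1+D)x_0\le\delta B$, a contradiction.
\end{proof}

The next lemma builds new lead-ins from old ones.

\begin{LMA}\label{lma:phase}
Let $ON$ be memoryless, and let $X=(x_0,\ldots,x_n)$ be a chain of positive values with $n\ge m$. Suppose that
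\begin{enumerate}
\item[(i)] $(x_0,\ldots,x_m)$ has a lead-in with debt $D$, and $(1+D)x_0>\delta(x_1+\cdots+x_m)$;
\item[(ii)] for $1\le i\le n-m$, $ON$ transmits the expiring packet in the single view of $(x_i,\ldots,x_{i+m})$.
\end{enumerate}
Put
\[
\Gamma=(R-D)x_0+\delta\sum_{i=1}^nx_i\qquad\text{and}\qquad\mu=\min\{x_{n-\ell},\ldots,x_{n-1}\}.
\]
Then every window $Y=(y_0,\ldots,y_m)$ with $y_0=x_n$ has a lead-in that either ends in the double view and has debt $(Rx_n-\Gamma)/x_n$, or ends in the single view and has debt $(R\mu-\Gamma)/x_n$. Which alternative occurs does not depend on $y_m$. Moreover, if $x_n\le\mu$, then $\Gamma\ge x_n$.
\end{LMA}
\begin{proof}
Let $(\sigma,t)$ be the lead-in in (i). Place $X$ at $t$ and $Y$ at $t+n$. Up to time $t$, $ON$ sees only $\sigma$ and $x_0,\ldots,x_m$, so it transmits a packet of value $x_0$ at $t$ by Lemma~\ref{lma:force}(b). No packet of $Y$ is visible up to time $t+n-m$. By (ii) and induction, for $1\le i\le n-m$, $ON$ has the single view of $(x_i,\ldots,x_{i+m})$ at $t+i$ and transmits $x_i$.

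Only $\ell$ steps remain before $t+n$, so some packet $x_j$ with $n-\ell\le j\le n$ is not transmitted before $t+n$. If $x_n$ is such a packet, then the view at $t+n$ is the double view of $Y$, and we take $j=n$. Otherwise it is the single view, and $x_j\ge\mu$. The packet $y_m$ is invisible before $t+n$, so it does not affect which case occurs.

Extend the offline schedule of the lead-in by transmitting $x_1,\ldots,x_n$ at their release times. Its value minus $R$ times the profit of $ON$ before $t+n$ is at least
\[
Dx_0+\sum_{i=1}^nx_i-R\Bigl(\sum_{i=0}^nx_i-x_j\Bigr)=Rx_j-\Gamma.
\]
This gives the stated debts. If $x_n\le\mu$, then both debts are at least $R-\Gamma/x_n$. Lemma~\ref{lma:force}(a) for $Y=(x_n,0,\ldots,0)$ then gives $\Gamma\ge x_n$.
\end{proof}

\begin{LMA}\label{lma:debt}
Let $ON$ be memoryless, let $\delta m<1$, and let $D\ge0$ be attainable. Then
\begin{equation}\label{eq:short}
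D^*\ge R-\delta m-\frac{\delta m(R-D)}{1+D}.
\end{equation}
If $ON$ is plain or $D=0$, then also
\begin{equation}\label{eq:long}
D^*\ge R-\delta m-\frac{\delta^2M}{1+D-\delta m}.
\end{equation}
\end{LMA}
\begin{proof}
Take $m<K<(1+D)/\delta$, and let $X$ be any positive multiple of the $K$-ramp $(\rho_n,\ldots,\rho_0)$. Any $m+1$ consecutive entries of $X$ satisfy the inequality of Lemma~\ref{lma:force}(b). Thus hypothesis (i) of Lemma~\ref{lma:phase} holds.

Hypothesis (ii) is vacuous if $n=m$. If $D=0$, it follows for all $n$ from Lemma~\ref{lma:force}(b) and the empty lead-in. If $ON$ is plain, it also follows for all $n$ from Lemma~\ref{lma:force}(b), because $ON$ treats single and double views alike.

In these cases, since the multiple is arbitrary and $x_n=\mu$, Lemma~\ref{lma:phase} shows that
\[
R-(R-D)\rho_n-\delta\sum_{j<n}\rho_j
\]
is attainable. Taking $n=m$ and $K\to(1+D)/\delta$ gives Eq.~(\ref{eq:short}). Letting $n\to\infty$, using Lemma~\ref{lma:rho}, and then letting $K\to(1+D)/\delta$ gives Eq.~(\ref{eq:long}).
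\end{proof}

We now prove the three theorems.

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
Since $U_\ell<1+1/m$, we may assume that $w=1-\delta m>0$. Letting $D\to D^*$ in Eq.~(\ref{eq:long}), we obtain
\[
\delta^2M\ge(w+\delta-D^*)(w+D^*)=w(w+\delta)+D^*(\delta-D^*)\ge w(w+\delta),
\]
where the last step uses $0\le D^*\le\delta$. Thus $(1/\delta-m)(1/\delta-m+1)\le M$. Solving for $1/\delta$ gives $1/\delta\le m+(\sqrt{1+4M}-1)/2$, that is, $R\ge U_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Suppose that $ON$ is memoryless and has ratio at most $R=1.281$. Here $\delta=0.281$, $m=2$ and $M=3$. Eq.~(\ref{eq:long}) with $D=0$ gives $D^*>0.17$. Letting $D\to D^*$ in Eq.~(\ref{eq:short}) gives
\[
R+D^*(\delta-D^*)=(R-D^*)(1+D^*)\le2\delta(R+1)=1.281922.
\]
The function $R+D(\delta-D)$ is decreasing for $D\ge0.17$ and exceeds $1.28194$ at $D_0=0.2776$. Hence $D^*>D_0$, and $D_0$ is attainable.

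Since $0.22(1+D_0)>\delta$, every chain that begins with $(0.22(a+b),a,b)$ satisfies hypothesis (i) of Lemma~\ref{lma:phase} with $D=D_0$. These three entries contribute
\[
\bigl(0.22(R-D_0)+\delta\bigr)(a+b)=0.501748\,(a+b)
\]
to $\Gamma$. Apply the lemma to the chain $(0.22\cdot1.991,\ 0.991,\ 1)$, for which $\Gamma<0.999$, and to the windows $Y=(1,\ 2.281,\ y)$. The same alternative holds for all $y$.

{\em Case 1: the lead-in ends in the double view.} It has debt $R-0.999=0.282$. Consider the chain $(1,\ 2.281,\ 2.281)$ with $D=0.282$. Hypothesis (i) holds because $1.282>4.562\,\delta=1.281922$, and (ii) is vacuous. But $\Gamma=0.999+1.281922<2.281$, contradicting the last statement of Lemma~\ref{lma:phase}.

{\em Case 2: the lead-in ends in the single view.} It has debt $0.991R-0.999>0.2704$. Since $1.2704>4.52\,\delta=1.27012$, Lemma~\ref{lma:force}(b) shows that $ON$ transmits the expiring packet in the single view of $(1,\ 2.281,\ 2.239)$. By the empty lead-in, it does the same in the single view of $(0.922,\ 1,\ 2.281)$, because $0.922>3.281\,\delta=0.921961$. Hence Lemma~\ref{lma:phase} applies with $D=D_0$ to the chain
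\[
(0.22\cdot1.922,\ \ 0.922,\ \ 1,\ \ 2.281,\ \ 2.239).
\]
But $\Gamma=0.501748\cdot1.922+1.27012<2.235<2.239$, which again contradicts the last statement of that lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hist}]
We have to show that $1/\delta\le m+(h+\sqrt{h^2+4M})/2$, so we may assume that $1/\delta>m+h$. Take $m<K<1/\delta-h$, and let $(x_0,\ldots,x_n)$ be a $K$-ramp. Let $\sigma_s$ be the input consisting of $(x_s,\ldots,x_n)$ placed at time $0$.

We claim that on $\sigma_s$, $ON$ transmits the expiring packet at every time $k\le\min\{h,n-m-s\}$. Suppose that it first fails to do so at such a time $k$, and put $i=s+k$. Delete the packets after $x_{i+m}$, which are not yet visible. Then $OPT$ transmits all remaining packets, while $ON$ loses $x_i$. Since the ramp is nondecreasing, $ON$ gains at most $(h+K)x_i<x_i/\delta$. Its ratio therefore exceeds $R$, which proves the claim.

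It follows by induction that on $\sigma_0$, $ON$ transmits the expiring packet at every time $i\le n-m$. For $i\le h$, this is the claim. For $i>h$, $ON$ has the same information as at time $h$ on $\sigma_{i-h}$.

Now add to $\sigma_0$ a packet of value $1$ with release time and deadline $n$. It is invisible up to time $n-m$. After that time, $ON$ can transmit at most $m$ packets, each of value $1$, so it gains at most $\sum_{i=0}^nx_i$ in total. $OPT$ gains at least $1+\sum_{i=1}^nx_i$. Thus $1\le Rx_0+\delta\sum_{i=1}^nx_i$. Let $n\to\infty$, use Lemma~\ref{lma:rho}, and let $K\to1/\delta-h$. We obtain
\[
(1/\delta-m)(1/\delta-m-h)\le M,
\]
which is the required bound.

Finally, let $\kappa=1/(L_\ell-1)-m=(\sqrt{4m^2+1}-1)/2$. Then $\kappa^2+\kappa=m^2$ and $0<\kappa<m$. If $h+1\le\ell/2$, then $\kappa(\kappa-h)=m^2-\kappa(h+1)>m^2-m\ell/2=M$. Hence $\kappa>(h+\sqrt{h^2+4M})/2$, and the bound exceeds $L_\ell$.
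\end{proof}

\section{Matching Upper Bounds}

\subsection{Notation and Definitions for Algorithms}

For each time $t$, let $p_t$ be a most valuable $2_t$-packet. We use the following values, each of which is $0$ if the packet in question does not exist:
\begin{itemize}
\item $b_t$ is the value of $p_t$;
\item $a_t$ is the largest value of a packet other than $p_t$ released at $t$;
\item $x_t$ is the largest value of a packet other than $p_t$ in the algorithm's buffer at $t$.
\end{itemize}
Our algorithms have two moves. To {\em advance} is to transmit $p_t$. To {\em defer} is to transmit a packet of value $x_t$ other than $p_t$, preferring an expiring one, or nothing if $x_t=0$. We always have $a_t\le x_t$, and
\begin{equation}\label{eq:moves}
\begin{aligned}
x_{t+1}&=\max\{b_t,a_{t+1}\}&&\text{if the algorithm defers at $t$,}\\
x_{t+1}&\le\max\{a_t,a_{t+1}\}&&\text{if it advances at $t$.}
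\end{aligned}
\end{equation}

Let $n(t)$ be the first time $u\in[t,t+\ell]$ with $a_u>x_t$ or $b_u\le x_t$. If it exists, we call $t$ {\em blocked} when $a_{n(t)}>x_t$, and {\em free} otherwise. If it does not exist, we call $t$ {\em open} and put $n(t)=t+m$. In all cases, let
\[
B_t=\sum_{i=t}^{n(t)-1}b_i.
\]
Each term of this sum exceeds $x_t$. The type of $t$ and the value $B_t$ are determined by the view.

\subsection{Algorithms}

Algorithm {\sc Memoryless} ($ML$) works for every $\ell\ge1$ and uses $\delta=U_\ell-1$. It is plain and memoryless.

\medskip\noindent\rule{\textwidth}{0.4mm}\\
{\sc Memoryless} ($ML$), at time $t$:\\
{\bf Case 1} ($t$ is blocked): advance.\\
{\bf Case 2} ($t$ is free): defer.\\
{\bf Case 3} ($t$ is open): advance if $x_t\le\delta B_t$, and defer otherwise.\\
\rule{\textwidth}{0.1mm}\medskip

Algorithm {\sc OneBit} ($OB$) works for $\ell=1$ and uses $\delta=L_1-1=(\sqrt{17}-3)/4$. A time $t$ is {\em flagged} if $t-1$ was open and $OB$ deferred at $t-1$. This flag is all that $OB$ remembers.

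\medskip\noindent\rule{\textwidth}{0.4mm}\\
{\sc OneBit} ($OB$), at time $t$:\\
{\bf Case 1} ($t$ is blocked): advance.\\
{\bf Case 2} ($t$ is free): defer.\\
{\bf Case 3.1} ($t$ is open and unflagged): advance if $x_t\le\delta B_t$, and defer otherwise.\\
{\bf Case 3.2} ($t$ is open and flagged): advance if
\[
x_t\le\delta^2(x_t+b_t)+\delta b_t+\max\{a_{t+1},\delta b_{t+1}\},
\]
and defer otherwise.\\
\rule{\textwidth}{0.1mm}\medskip

For both algorithms, we put $R=1+\delta$ and note that $\delta m<1$. For $ML$, all times are regarded as unflagged.

\subsection{Overview of the Analysis}

Fix an input and a time $\tau$ later than all deadlines. For $z\ge0$, let $O_t(z)=z$ if $t\ge\tau$, and let
\[
O_t(z)=\max\{z,b_t\}+O_{t+1}\bigl(\max\{a_{t+1},\min\{z,b_t\}\}\bigr)
\]
if $t<\tau$. This identity then holds for all $t$. Lemma~\ref{lma:opt} shows that $O_0(x_0)$ bounds the profit of $OPT$. Let $G_t$ be the profit of the algorithm from time $t$ on, and put
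\[
S_t=RG_t-O_t(x_t).
\]
We call $t$ {\em good} if
\[
S_t\ge\begin{cases}\max\{0,\ \delta B_t-x_t\}&\text{when $t$ is open,}\\ \delta B_t&\text{otherwise.}\end{cases}
\]
We prove by backward induction that every unflagged time is good. This is trivial for $t\ge\tau$. Lemma~\ref{lma:closed} handles blocked and free times, and Lemma~\ref{lma:adv} handles open times at which the algorithm advances. At an unflagged open time at which it defers, we have $x_t>\delta B_t$, so only $S_t\ge0$ has to be shown. Lemmas~\ref{lma:ml} and~\ref{lma:ob} do this for $ML$ and $OB$, respectively. Time $0$ is unflagged, so $S_0\ge0$, and we obtain the following theorems.

\begin{THM}\label{thm:ml}
For every $\ell\ge1$, the plain memoryless algorithm $ML$ has competitive ratio at most $U_\ell$.
\end{THM}

\begin{THM}\label{thm:ob}
For $\ell=1$, the algorithm $OB$, which has one bit of memory, has competitive ratio at most $(1+\sqrt{17})/4$.
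\end{THM}

\subsection{Analysis}

\begin{LMA}\label{lma:opt}
\leavevmode
\begin{enumerate}
\item[(a)] If $z\le z'$, then $0\le O_t(z')-O_t(z)\le z'-z$. The second inequality is an equality if $b_t\le z$.
\item[(b)] Let $z_t=z$ and $z_{i+1}=\max\{z_i,a_{i+1}\}$. If $z_i\le b_i$ for $t\le i<u$, then $O_t(z)=\sum_{i=t}^{u-1}b_i+O_u(z_u)$.
\item[(c)] The profit of $OPT$ is at most $O_0(x_0)$.
\end{enumerate}
\end{LMA}
\begin{proof}
Part (a) follows by backward induction from $\max\{z,b_t\}+\min\{z,b_t\}=z+b_t$. Part (b) is immediate from the definition.

For (c), we show by backward induction that $OPT$ gains at most $O_t(z)$ from time $t$ on, where $z$ is the largest value in its buffer at $t$ apart from $p_t$. Suppose that it transmits $p_t$. Every packet that it carries to $t+1$ then has value at most $\min\{z,b_t\}$, and the bound follows from (a). Otherwise it gains at most $z+O_{t+1}(\max\{a_{t+1},b_t\})$. By (a), this is at most
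\[
z+b_t-\min\{z,b_t\}+O_{t+1}\bigl(\max\{a_{t+1},\min\{z,b_t\}\}\bigr)=O_t(z).\qedhere
\]
\end{proof}

In Lemmas~\ref{lma:closed}, \ref{lma:adv}, \ref{lma:ml} and~\ref{lma:ob}, we assume the induction hypothesis that all unflagged times after $t$ are good.

\begin{LMA}\label{lma:closed}
If $t$ is blocked or free, then $t$ is good, whether or not it is flagged.
\end{LMA}
\begin{proof}
Let $u=n(t)$, so that $a_i\le x_t<b_i$ for $t\le i<u$.

Suppose that $t$ is blocked. Any time $i\in[t,u)$ with $x_i\le x_t$ is also blocked. By Eq.~(\ref{eq:moves}) and induction, the algorithm therefore advances at $t,\ldots,u-1$, and $u$ is unflagged. Thus $G_t=B_t+G_u$. By Lemma~\ref{lma:opt}, $O_t(x_t)=B_t+O_u(a_u)\le B_t+O_u(x_u)$. Hence $S_t\ge\delta B_t+S_u\ge\delta B_t$.

Suppose that $t$ is free, so that $a_u,b_u\le x_t$. Any time $i\in[t,u]$ with $x_i\ge x_t$ is also free. By induction, the algorithm defers at $t,\ldots,u$, with $x_i=b_{i-1}$ for $t<i\le u$, and $u+1$ is unflagged. Thus $G_t=x_t+B_t+G_{u+1}$. By Lemma~\ref{lma:opt}(b) and Eq.~(\ref{eq:moves}),
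\[
O_t(x_t)=B_t+O_u(x_t)=B_t+x_t+O_{u+1}(x_{u+1}).
\]
Hence
\begin{equation}\label{eq:free}
S_t=\delta(x_t+B_t)+S_{u+1}\ge\delta(x_t+B_t),
\end{equation}
and $t$ is good.
\end{proof}

\begin{LMA}\label{lma:adv}
Suppose that $t$ is open and that the algorithm advances at $t$. Let $a_t\le z\le x_t$ and $w=\max\{z,a_{t+1},\ldots,a_{t+\ell}\}$. Put $v=t$ if $w=z$, and otherwise let $v$ be the first time after $t$ with $a_v=w$. Then
\[
RG_t-O_t(z)\ge\delta B_t-\bigl(1-\delta(v-t)\bigr)w.
\]
In particular, $t$ is good if it is unflagged.
\end{LMA}
\begin{proof}
We have $w\le x_t<b_i$ for $t\le i\le t+\ell$. Let $u$ be the first time in $(t,t+\ell]$ with $x_u\ge\max\{a_u,\ldots,a_{t+\ell}\}$. It exists because $t+\ell$ qualifies. If $t<i\le u$ and the algorithm advances at $i-1$, then $x_i\le\max\{a_{i-1},a_i\}\le w$. If also $i<u$, then $i$ is blocked. Hence the algorithm advances at $t,\ldots,u-1$, the time $u$ is unflagged, $x_u\le w$ and $n(u)>t+\ell$.

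Since $u$ is good,
\[
S_u+x_u\ge\delta\sum_{i=u}^{t+\ell}b_i+\delta(u-t)x_u.
\]
Indeed, if $u$ is open, then $B_u$ has $u-t$ further terms, each larger than $x_u$. If $u$ is not open, then $S_u\ge\delta B_u$ covers the sum, and $\delta(u-t)<1$. By Lemma~\ref{lma:opt},
\[
O_t(z)\le\sum_{i=t}^{u-1}b_i+O_u(w)\le\sum_{i=t}^{u-1}b_i+O_u(x_u)+w-x_u.
\]
Therefore $RG_t-O_t(z)\ge\delta B_t-w+\delta(u-t)x_u$.

This proves the inequality if $v=t$. If $v>t$, then $u\le v$, because $x_v\ge a_v=w$. Also, $u<v$ would give $x_u\le\max\{a_{u-1},a_u\}<a_v$, contradicting the choice of $u$. So $u=v$ and $x_u=w$, and the inequality follows again.

Taking $z=x_t$ gives $S_t\ge\delta B_t-x_t$. If $t$ is unflagged, the right side is nonnegative, since the algorithm advances.
\end{proof}

The value of $U_\ell$ enters through the following property of the ramp.

\begin{LMA}\label{lma:f}
Let $\delta=U_\ell-1$, and define $\rho_j$ by Eq.~(\ref{eq:rho}) with $K=1/\delta$. Then $\rho_j+\delta\sum_{i=1}^j\rho_i\ge1$ for all $j\ge0$.
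\end{LMA}
\begin{proof}
Let $f_j=\rho_j+\delta\sum_{i=1}^j\rho_i-1$. For $j\le\ell$, we have $f_j=\delta j\ge0$. By the definition of $U_\ell$, $(1-\delta m)(1-\delta\ell)=\delta^2M$. Hence
\[
f_m=\delta m+\delta\ell+\delta^2m-1=\delta^2m\ell/2=\delta(f_{m-1}+\cdots+f_0).
\]
Moreover, $f_{j+1}-f_j=R\rho_{j+1}-\rho_j$ for all $j\ge0$. By Eq.~(\ref{eq:rho}), the difference $f_j-\delta(f_{j-1}+\cdots+f_{j-m})$ is therefore constant for $j\ge m$. It is zero at $j=m$, so $f_j\ge0$ for all $j$ by induction.
\end{proof}

It remains to treat an unflagged open time $t$ at which the algorithm defers. We shift time so that $t=0$, and define
\[
z_0=x_0,\qquad z_{i+1}=\max\{z_i,a_{i+1}\},\qquad A_i=x_0+\delta\sum_{j=0}^{i-1}x_j.
\]
Suppose that $T\ge1$, the algorithm defers at $0,\ldots,T-1$, $z_i<b_i$ for $0\le i<T$, and $x_i=b_{i-1}$ for $0<i<T$. Then Lemma~\ref{lma:opt}(b) gives
\begin{equation}\label{eq:run}
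S_0=A_T-b_{T-1}+Q,\qquad\text{where }Q=RG_T-O_T(z_T).
\end{equation}
If $z_T\le x_T$, then $Q\ge S_T$ by Lemma~\ref{lma:opt}(a).

\begin{LMA}\label{lma:ml}
If $t$ is open and $ML$ defers at $t$, then $S_t\ge0$.
\end{LMA}
\begin{proof}
Let $t=0$. Let $T\ge1$ be the first time at which $a_T\ge b_{T-1}$, or $b_T\le z_T$, or $ML$ advances. Then Eq.~(\ref{eq:run}) applies. We first show that whenever $1\le k\le T$, $k\le u\le k+\ell$ and $0\le\theta\le\min\{a_u,b_{k-1},\ldots,b_{u-1}\}$,
\begin{equation}\label{eq:credit}
A_k\ge\bigl(1-\delta(u-k)\bigr)\theta.
\end{equation}

With $\rho$ as in Lemma~\ref{lma:f}, we prove $x_i\ge\rho_{u-i}\theta$ for $i=k-1,\ldots,0$ in this order. When we consider $i$, we know that $b_j\ge\rho_{u-1-j}\theta$ for $i\le j<u$. This holds by the choice of $\theta$ if $j\ge k-1$, and because $b_j=x_{j+1}$ otherwise. Recall that $ML$ defers at $i$, so $i$ is not blocked.
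\begin{itemize}
\item If $u-i\le\ell$, then $b_i,\ldots,b_{u-1}$ and $a_u$ are all at least $\theta$. As $i$ is not blocked, $x_i\ge\theta$.
\item If $u-i\ge m$ and $i$ is open, then $x_i>\delta(b_i+\cdots+b_{i+\ell})\ge\rho_{u-i}\theta$.
\item If $u-i\ge m$ and $i$ is free, then $x_i\ge b_j\ge\rho_{u-1-j}\theta\ge\rho_{u-i}\theta$ for $j=n(i)$, by Lemma~\ref{lma:rho}.
\end{itemize}
Thus $A_k\ge\theta\bigl(\rho_u+\delta\sum_{j=u-k+1}^u\rho_j\bigr)$. Eq.~(\ref{eq:credit}) now follows from Lemma~\ref{lma:f} and $\rho_1=\cdots=\rho_{u-k}=1$.

{\em Case 1: $a_T\ge b_{T-1}$.} Then $z_T=a_T=x_T$, so $Q=S_T\ge0$. Eq.~(\ref{eq:credit}) with $k=u=T$ gives $A_T\ge b_{T-1}$. Hence $S_0\ge0$.

In the remaining cases, $x_T=b_{T-1}>z_T$. Also $A_T\ge z_T$. This is clear if $z_T=x_0$. Otherwise $z_T=a_i<b_{i-1}$ for some $i\in[1,T]$, and Eq.~(\ref{eq:credit}) with $k=u=i$ gives $A_T\ge A_i\ge a_i$.

{\em Case 2: $b_T\le z_T$.} By Lemma~\ref{lma:opt}(a), $Q=S_T+x_T-z_T$. Hence $S_0\ge A_T-z_T\ge0$.

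{\em Case 3: $T$ is blocked.} Let $u=n(T)$. Then $Q\ge S_T\ge\delta B_T\ge\delta(u-T)x_T$. Eq.~(\ref{eq:credit}) with $k=T$ and $\theta=x_T$ gives $S_0\ge0$.

{\em Case 4: $T$ is open and $ML$ advances.} Apply Lemma~\ref{lma:adv} at $T$ with $z=z_T$. Since $\delta B_T\ge x_T$, we get $S_0\ge A_T-(1-\delta(v-T))w$. If $v=T$, then $w=z_T\le A_T$. Otherwise $w=a_v\le x_T$, and Eq.~(\ref{eq:credit}) applies with $k=T$, $u=v$ and $\theta=w$. In both cases $S_0\ge0$.
\end{proof}

\begin{LMA}\label{lma:ob}
If $t$ is open and unflagged and $OB$ defers at $t$, then $S_t\ge0$.
\end{LMA}
\begin{proof}
Let $t=0$, and let $T\ge1$ be the first time that is not an open time at which $OB$ defers. For $0\le i<T$, we have $a_{i+1}\le x_i<b_i=x_{i+1}$. Hence $z_i\le x_i$ for $0\le i\le T$, and Eq.~(\ref{eq:run}) applies with $b_{T-1}=x_T$. The times $1,\ldots,T$ are flagged. The tests of $OB$ give
\begin{align}
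x_i&>\delta(x_{i+1}+b_{i+1})&&(0\le i<T),\label{eq:t1}\\
(1-\delta^2)x_i&>\delta Rx_{i+1}+\max\{a_{i+1},\delta b_{i+1}\}&&(1\le i<T).\label{eq:t2}
\end{align}
We claim that for $1\le i\le T$,
\begin{equation}\label{eq:inv}
A_i\ge(1-\delta)\min\{x_i,b_i\}\qquad\text{and}\qquad A_i-z_i\ge\delta x_{i-1}.
\end{equation}
For $i=1$, we have $z_1=x_0$ and $A_1=Rx_0>\delta R(x_1+b_1)$. Since $2\delta R=1-\delta$, both inequalities hold.

Now let $i\ge2$. For $1\le j<i$, the induction hypothesis and $x_j<b_j$ give $A_{j+1}=A_j+\delta x_j\ge x_j$. Hence $A_i-a_i\ge x_{i-1}-a_i>\delta x_i>\delta x_{i-1}$ by Eq.~(\ref{eq:t2}). Also $A_i-z_{i-1}\ge\delta x_{i-1}$, since $A_{i-1}\ge z_{i-1}$. This proves the second inequality.

For the first, note that $A_{i-1}\ge\delta Rx_{i-1}+\delta x_i$. If $i=2$, this follows from the bound on $A_1$. If $i\ge3$, it follows from $A_{i-1}\ge x_{i-2}$ and Eq.~(\ref{eq:t2}). Let $\theta=\min\{x_i,b_i\}$. By Eq.~(\ref{eq:t2}), $x_{i-1}\ge\theta\delta(R+1)/(1-\delta^2)\ge0.69\,\theta$. Therefore
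\[
A_i\ge\delta(R+1)x_{i-1}+\delta x_i\ge(0.64\cdot0.69+0.28)\theta\ge0.72\,\theta\ge(1-\delta)\theta.
\]
This proves Eq.~(\ref{eq:inv}). We apply it with $i=T$ in each of the following cases.

{\em Case 1: $b_T\le x_T$.} Then $T$ is free, and $S_T\ge\delta x_T$ by Eq.~(\ref{eq:free}). By Lemma~\ref{lma:opt}(a), $Q\ge S_T+x_T-\max\{z_T,b_T\}$. Hence $S_0\ge A_T+\delta x_T-\max\{z_T,b_T\}\ge0$.

{\em Case 2: $b_T>x_T$ and $T$ is not open.} By Lemma~\ref{lma:closed}, $Q\ge S_T\ge\delta b_T\ge\delta x_T$. Since $A_T\ge(1-\delta)x_T$, we get $S_0\ge0$.

{\em Case 3: $T$ is open and $OB$ advances.} Put $c=\max\{a_{T+1},\delta b_{T+1}\}$. We have $a_{T+1}\le x_{T+1}\le x_T<b_{T+1}$, so $B_{T+1}\ge b_{T+1}$. The time $T+1$ is unflagged and hence good. Thus $S_{T+1}\ge0$ and $S_{T+1}+x_{T+1}\ge c$. By Lemma~\ref{lma:opt},
\[
Q\ge\delta b_T+S_{T+1}-\max\{0,\ z_T-x_{T+1}\}\ge\delta b_T+\min\{0,\ c-z_T\}.
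\]
Therefore
\[
S_0\ge\min\{A_T+\delta b_T-x_T,\ \ (A_T-z_T)+\delta b_T+c-x_T\}.
\]
The first term is nonnegative as in Case 2. By Eqs.~(\ref{eq:inv}) and~(\ref{eq:t1}), $A_T-z_T\ge\delta^2(x_T+b_T)$. So the second term is nonnegative by the test in Case~3.2 of $OB$.
\end{proof}

\end{document}
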